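# The inverse 1-median problem on a cycle with nearly uniform costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a cycle with $n$ weighted vertices. In the inverse 1-median problem the weights are modified within given bounds, at minimum linear cost, until a prescribed vertex is a 1-median. For uniform costs, Burkard, Pleschiutschnig and Zhang reduced this problem to a separable program in two variables. We determine how far this reduction extends. With $k$ different cost coefficients, $2k$ variables suffice. For $k\ge3$ the minimum cost, as a function of the weight of the prescribed vertex, has $(2n/k)^{\Theta(k)}$ linear pieces in the worst case. Hence, for $k\le\sqrt n$, a separable reformulation of polynomial size which is valid for all values of this weight needs $\Omega(k)$ variables. For unrestricted $k$ and binary encoded data the problem is P-complete, whereas it lies in NC for fixed $k$. All lower bounds hold for unit edge lengths and cost coefficients in $[1,1+\varepsilon]$, for any fixed $\varepsilon>0$.

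**Keywords:** Location problem, 1-median, inverse optimization, parametric linear program, P-completeness

**AMS-classification:** 90B80, 90C05, 90C31, 68Q17

## 1 Introduction and problem statement

Inverse location problems ask for the cheapest change of the data which makes a given site optimal. When the vertex weights of a 1-median problem are to be changed, this is a linear program, and on simple networks it is a very special one. In 2004, Burkard, Pleschiutschnig and Zhang [2] solved it on trees by a greedy method. Galavii [6] obtained linear time on trees for arbitrary cost coefficients, and Nguyen [14] treated block graphs. For cycles, Burkard, Pleschiutschnig and Zhang [3] found that the columns of the constraint matrix form two monotone sequences. Assuming that all cost coefficients are equal, they replaced each sequence by one variable and derived an $O(n^2)$ algorithm. The monotonicity does not depend on the costs, so one may hope that the assumption can be dropped, as it can on trees.

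General linear programs are far less well behaved. Dobkin, Lipton and Reiss [5] proved that they are P-hard. Murty [13] showed that the optimal value can have exponentially many linear pieces as a function of one parameter, and Gärtner, Helbling, Ota and Takahashi [7] obtained this with two variables per inequality. Disser and Skutella [4] and Sugishita and Carvalho [15] encoded NP-hard problems in linear programs with one parameter. Recently, Buchheim [1] proved that two-stage stochastic linear programming is #P-hard with a single random variable. These constructions choose their own constraint matrix or network. On a cycle with unit edge lengths the matrix is determined by $n$, and we know of no earlier lower bound of these kinds for it.

In this paper we show that such behaviour occurs on the cycle as soon as the costs may differ slightly. Let $G$ have the vertices $v_0,\dots,v_{n-1}$ in cyclic order and positive edge lengths, and let $d(i,j)$ be the distance between $v_i$ and $v_j$. Vertex $v_j$ has a weight $w_j$, bounds $0\le\underline w_j\le w_j\le\overline w_j$ and a cost coefficient $c_j>0$. If $p_j$ and $q_j$ denote the increase and the decrease of $w_j$, the task of making $v_0$ a 1-median reads

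$$
\begin{aligned}
\text{minimize}\quad&\sum_{j=0}^{n-1}c_j(p_j+q_j)\\
\text{s. t.}\quad&\sum_{j=0}^{n-1}\bigl(d(i,j)-d(0,j)\bigr)(w_j+p_j-q_j)\ge0,\qquad i=1,\dots,n-1,\\
&0\le p_j\le\overline w_j-w_j,\quad 0\le q_j\le w_j-\underline w_j,\qquad j=0,\dots,n-1.
\end{aligned}\tag{1}
$$

The *decision version* asks, for rational data in binary, whether (1) has a solution whose cost is at most a given number.

We also study how the optimum depends on the weight of $v_0$. Fix $\underline w_0=w_0=\overline w_0=\lambda$ and let $Z(\lambda)$ be the optimal value. On the interval where (1) is feasible, the *cost curve* $Z$ is convex and piecewise linear. Let $\beta(n,k)$ be its largest number of linear pieces over all instances with at most $n$ vertices and at most $k$ different cost coefficients. Throughout, $\varepsilon>0$ is a fixed rational number, $x^+:=\max(x,0)$, and logarithms are binary.

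In Section 2 we extend the reformulation of [3] to $2k$ variables and deduce that $\beta(n,k)\le(3n/k)^{4k}$. Section 3 constructs cycles which pass a number through a sequence of sawtooth functions. In Section 4 they are used to prove $\beta(n,k)\ge(n/9k)^{\lfloor(k-1)/2\rfloor}$ for $3\le k\le n/9$. This gives lower bounds on the number of variables of a reformulation and on parallel arithmetic time. In Section 5 we show that the cost curve of a cycle with $O(s)$ vertices can encode any Boolean circuit of size $s$. Consequently, the decision version is as hard as general linear programming under logarithmic space reductions. Section 6 contains an example.

## 2 Reformulation in 2k Variables

We call a problem of the form

$$
\begin{aligned}
\text{minimize}\quad&\sum_{l=1}^{\nu}\gamma_l\xi_l\\
\text{s. t.}\quad&\sum_{l=1}^{\nu}g_{il}(\xi_l)\ge b_i(\lambda),\qquad i=1,\dots,\rho,\\
&0\le\xi_l\le\overline\xi_l,\qquad l=1,\dots,\nu,
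\end{aligned}\tag{2}
$$

a *separable program* if the $b_i$ are affine functions of $\lambda$ and the $g_{il}$ are concave and piecewise linear with $g_{il}(0)=0$. Each interval $[0,\overline\xi_l]$ is divided into *segments* on which $g_{1l},\dots,g_{\rho l}$ are all linear. The *size* of (2) is $\rho$ plus the total number of segments. Program (10) of [3] is of this form with $\nu=2$. So is every linear program in $\nu$ bounded nonnegative variables whose right-hand side is affine in $\lambda$.

**Lemma 2.1** *With $k$ different cost coefficients, $Z(\lambda)$ is the optimal value of a separable program with at most $2k$ variables and size at most $3n$.*

**Proof.** We follow the argument of [3]. By [3, Proposition 2.1], the variables of (1) can be arranged in two sequences along which the columns of the constraint matrix are componentwise nonincreasing. Split both sequences according to the cost coefficients, and let $\xi_l$ be the sum of the variables in the $l$-th subsequence. The cost depends only on these sums. For given $\xi_l$, filling the variables of the subsequence in their order maximizes the contribution to all constraints simultaneously. The contribution $g_{il}(\xi_l)$ to constraint $i$ has nonincreasing slopes, with one segment for each variable. ■

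**Lemma 2.2** *Wherever a separable program with $\nu$ variables and size $S$ is feasible, its optimal value is the maximum of a fixed family of at most $\sum_{t=0}^{2\nu}\binom St$ affine functions of $\lambda$.*

**Proof.** For a segment $e$ of $\xi_l$, let $\overline x_e$ be its length, let $a_{ie}$ be the slope of $g_{il}$ on it, and put $\gamma_e:=\gamma_l$. By concavity, (2) is equivalent to the linear program with these coefficients and variables $x_e\in[0,\overline x_e]$. This remains true if constraints are omitted. The dual function is

$$
L(\mu,\lambda):=\sum_i\mu_ib_i(\lambda)-\sum_e\overline x_e\Bigl(\sum_i\mu_ia_{ie}-\gamma_e\Bigr)^+ .
$$

For every $\mu\ge0$ it is affine in $\lambda$ and bounds the optimal value from below.

Fix a feasible $\lambda$ with optimal value $z$. Inside the box $0\le\xi\le\overline\xi$, consider the $\rho$ convex sets defined by the constraints and the set of points with cost less than $z$. They have no common point. By Helly's theorem some $\nu+1$ or fewer of them have no common point, and the last set must be among these. Thus at most $\nu$ constraints already force the value $z$.

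By duality, $z$ is the maximum of $L(\cdot,\lambda)$ on the orthant belonging to these constraints. The hyperplanes $\sum_i\mu_ia_{ie}=\gamma_e$ cut the orthant into pointed polyhedra on which $L(\cdot,\lambda)$ is affine, so the maximum is attained at a vertex $\mu$. This vertex is determined by its support $I$ and a set of $|I|$ segments whose equations it satisfies. Since $|I|\le\nu$, the number of such choices is as claimed, and the choices do not depend on $\lambda$. ■

**Proposition 2.3** *For $1\le k\le n$ we have $\beta(n,k)\le(3n/k)^{4k}$. For fixed $k$ the decision version of (1) lies in NC.*

**Proof.** The two lemmas give $\beta(n,k)\le\sum_{t\le4k}\binom{4n}{t}\le(\mathrm e n/k)^{4k}$.

Feasibility does not depend on the costs. It can therefore be tested on the linear program with two bounded variables and $O(n^3)$ constraints of [3, Section 3], by checking all candidate vertices in parallel. For a feasible instance we form the program of Lemma 2.1, whose construction applies equally when $w_0$ may be changed. We solve the polynomially many systems of order at most $2k$ from the proof of Lemma 2.2 in parallel. The optimal value is the largest value of $L$ at a nonnegative solution. ■

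## 3 Construction of the Instances

We first show that a simple covering program is contained in (1). Let $N\ge4$ and $J\subseteq\{1,\dots,N-2\}$. For $z=(z_j)_{j\in J}$ put

$$
H(t):=\lambda t+\sum_{j\in J}(t-j)^+z_j .
$$

Given nonnegative numbers $\delta_j$, $\overline z_j$ and $b_i$, let $\psi(\lambda)$ be the optimal value of

$$
\begin{aligned}
\text{minimize}\quad&\sum_{j\in J}\delta_jz_j\\
\text{s. t.}\quad&H(i)\ge b_i,\qquad i=2,\dots,N-2,\\
&0\le z_j\le\overline z_j,\qquad j\in J.
\end{aligned}\tag{3}
$$

Thus a line leaves the origin with slope $\lambda$ and has to be bent upwards, at the positions in $J$, so that it clears the points $(i,b_i)$.

**Proposition 3.1** *Let $\Lambda,\theta>0$ and $M:=\Lambda+\sum_j\overline z_j$. There is an instance of (1) with $2N$ vertices, unit edge lengths and the cost coefficients $1$ and $1+\theta\delta_j$, $j\in J$, such that*

$$
Z(\lambda)=M-\lambda+\theta\,\psi(\lambda)
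$$

*for every $\lambda\in[0,\Lambda]$ for which (3) is feasible.*

**Proof.** Put $b_0=b_1=b_{N-1}=b_N:=0$ and

$$
w_0:=\lambda,\qquad w_N:=0,\qquad w_j:=2b_j,\qquad w_{N+j}:=b_{j-1}+b_{j+1}\qquad(1\le j\le N-1).
$$

Then add $M$ to $w_{2N-1}$. For $j\in J$ the weight of $v_j$ may be increased by $z_j\le\overline z_j$, with cost coefficient $1+\theta\delta_j$. The weight of $v_{N-1}$ may be increased by $z_{N-1}\le M$. No other change is allowed, and all remaining cost coefficients are $1$.

For $0\le j<N$ let $u_j$ be the new weight of $v_j$ minus the weight of $v_{N+j}$. Then

$$
E:=\sum_{j=0}^{N-1}u_j=\lambda+\sum_{j\in J}z_j+z_{N-1}-M,
$$

so the change costs

$$
M-\lambda+E+\theta\sum_{j\in J}\delta_jz_j.\tag{4}
$$

Let $\Delta_i$ be the left-hand side of constraint $i$ in (1), with $\Delta_0=0$. We have $d(i,N+j)=N-d(i,j)$. Moreover, $d(i,j)-d(0,j)=2(i-j)^+-i$ for $0\le i,j\le N$. Hence

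$$
\Delta_i=2\sum_{j=0}^{N-1}(i-j)^+u_j-iE\qquad(0\le i\le N).
$$

In this sum $b_t$ has the coefficient $2(i-t)^+-(i-t-1)^+-(i-t+1)^+$, which is $-1$ for $t=i$ and $0$ otherwise. Therefore

$$
\Delta_i=2\bigl(H(i)-b_i\bigr)-iE\quad(0\le i<N),\qquad\Delta_N=\Delta_{N-1}+E .
$$

Finally, $d(N+i,j)=N-d(i,j)$ gives $\Delta_{N+i}=\Delta_N-\Delta_i$. So $v_0$ is a 1-median if and only if $0\le\Delta_i\le\Delta_N$ for $0\le i<N$.

If this holds, then $E\ge0$ and consequently $H(i)\ge b_i$ for all $i<N$. By (4), the cost is at least $M-\lambda+\theta\psi(\lambda)$.

Conversely, take an optimal solution of (3) and choose $z_{N-1}\in[0,M]$ such that $E=0$. As $H$ is nondecreasing, $0\le\Delta_i\le2H(N-1)=\Delta_N$ for $i<N$. This solution is feasible and attains the bound. ■

For small $\theta$ all cost coefficients lie in $[1,1+\varepsilon]$. It therefore suffices to prove our lower bounds for (3).

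Next we fix the constraints of (3). Choose integers $K,m\ge1$, a number $\Lambda>0$, scales $R_1,\dots,R_K>0$ and offsets $\alpha_1,\dots,\alpha_K\ge0$. Put

$$
T:=3m+4,\qquad N:=KT+2,\qquad t_l:=1+(l-1)T,
$$

$$
R:=\max(\Lambda,R_1,\dots,R_K),\qquad D:=(3m+2)R,
$$

and define affine functions by

$$
f_0:=0,\qquad f_l(t):=f_{l-1}(t)+\alpha_l+D(t-t_l).
$$

*Stage* $l$, $1\le l\le K$, has variables at the positions $t_l+3h$, $h=0,\dots,m$. Its bounds and right-hand sides are

$$
\overline z_{t_l}:=2D,\qquad\overline z_{t_l+3h}:=3R_l\quad(1\le h\le m),\qquad b_{t_l+3h+1}:=f_l(t_l+3h+1)\quad(0\le h\le m).
$$

There are no further variables. All other $b_i$ are $0$, so their constraints hold automatically. We call this system a *chain*. The corresponding cycle has $2K(3m+4)+4$ vertices.

The effect of a stage will be described by a sawtooth function $\Phi$. For $r\in\{0,\dots,m-1\}$ and $-1\le s\le2$ let

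$$
X(r,s):=\tfrac92r(r+1)-(3r+1)s,\qquad
\Phi\bigl(X(r,s)\bigr):=\begin{cases}3(m-r+1)s&\text{if }s\ge0,\\-6(m-r)s&\text{if }s<0.\end{cases}
$$

We have $X(r,-1)=X(r+1,2)$, and both representations give the value $6(m-r)$. So $\Phi$ is well defined on $[-2,\frac12(9m^2-3m)-2]$. This domain consists of $2m$ intervals, each of which is mapped affinely onto an interval containing $[0,6]$. For $m=1$ we get $\Phi(X)=6|X|$ on $[-2,1]$.

We call $\lambda\in[0,\Lambda]$ *admissible* if in the recursion

$$
Y_0:=\lambda,\qquad X_l:=\frac{Y_{l-1}-\alpha_l}{R_l},\qquad Y_l:=R_l\,\Phi(X_l)\qquad(l=1,\dots,K)\tag{5}
$$

every $X_l$ lies in the domain of $\Phi$. In this case we fix a representation $X_l=X(r,s)$ for each stage.

**Lemma 3.2** *For admissible $\lambda$ the chain has a feasible solution $z^*$ with $(H-f_l)(t_{l+1})=Y_l$ for $l=0,\dots,K$. In stage $l$, where $X_l=X(r,s)$, it has the following properties.*

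*(a) $z^*_{t_l+3h}$ equals $3R_l$ for $1\le h\le r$, equals $3R_l(-s)^+$ for $h=r+1$, and vanishes for $h>r+1$.*

*(b) Constraint $t_l+3r+1$ is tight. If $s<0$, constraint $t_l+3r+4$ is tight as well.*

**Proof.** On $[0,t_{l+1}]$ the function $H$ depends only on the first $l$ stages. We use induction on $l$ and show in addition that the slope of $H-f_l$ immediately to the left of $t_{l+1}$ lies in $[0,2R]$. For $l=0$ both the value and the slope equal $\lambda$.

Let $\sigma\in[0,2R]$ be this slope for $l-1$. Put

$$
z^*_{t_l}:=D+R_l(s-3r)-\sigma .
$$

This number lies in $[0,2D]$, since $-3m\le s-3r\le2$. Define the other variables of the stage by (a). For $0\le t\le T$ the function $G(t):=(H-f_l)(t_l+t)/R_l$ is then

$$
G(t)=X(r,s)+(s-3r)t+3\sum_{h=1}^r(t-3h)^++3(-s)^+(t-3r-3)^+ .
$$

We have to check that $G(3h+1)\ge0$ for $h=0,\dots,m$. Substitution gives $G(3r+1)=0$. For $h<r$ we have

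$$
G(3h+4)-G(3h+1)=3s+3-9(r-h)\le0,
$$

which settles all $h\le r$. For the rest of the stage there are two cases.

Case 1: $s\ge0$. Then $G(t)=s(t-3r-1)$ for $t\ge3r+1$.

Case 2: $s<0$. Then $G(t)=-2s(t-3r-4)$ for $t\ge3r+3$.

In both cases the remaining constraints and (b) hold, $G(T)=\Phi(X_l)$, and the last slope of $G$ lies in $[0,2]$. ■

## 4 The Number of Linear Pieces

Two cost values per stage are enough to enforce the solution $z^*$.

**Lemma 4.1** *Let $B_l:=(2T)^{2(K-l)}$, $\delta_{t_l}:=2TB_l$ and $\delta_{t_l+3h}:=B_l$ for $1\le h\le m$. Then for every admissible $\lambda$ the solution $z^*$ is the only optimal solution of (3).*

**Proof.** For multipliers $\mu_i\ge0$ put $y(j):=\sum_i\mu_i(i-j)^+$. Every $z$ satisfies

$$
\sum_j\delta_jz_j=\sum_j\bigl(\delta_j-y(j)\bigr)z_j+\sum_i\mu_i\bigl(H(i)-\lambda i\bigr).\tag{6}
$$

We place positive multipliers on the tight constraints named in Lemma 3.2(b), for $l=K,K-1,\dots,1$, such that $y(t_l)=\delta_{t_l}$. The multipliers of a stage do not affect $y$ in later stages.

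Consider stage $l$, and let $y'$ be the contribution of the later stages to $y$. For $l=K$ it vanishes. Otherwise these multipliers have indices $i\ge t_{l+1}+1$, so $i-j\le(T+1)(i-t_{l+1})$ for $t_l\le j\le t_{l+1}$. For such $j$ we obtain $y'(j)\le(T+1)\delta_{t_{l+1}}=(T+1)B_l/(2T)$. In either case $0\le y'(j)<B_l$.

If $s<0$, give constraint $t_l+3r+4$ the multiplier $\mu':=B_l-y'(t_l+3r+3)\in(0,B_l]$. If $s\ge0$, put $\mu':=0$. Give constraint $t_l+3r+1$ the multiplier

$$
\mu:=\frac{2TB_l-y'(t_l)-(3r+4)\mu'}{3r+1}.
$$

Since $3r+4\le T-3$, we have $\mu>B_l$. Now the following holds.

- $y(j)=\delta_j$ for $j=t_l$ and, if $s<0$, for $j=t_l+3r+3$.
- $y(j)\ge\mu>\delta_j$ for $j=t_l+3h$ with $1\le h\le r$. Here $z_j^*=\overline z_j$.
- $y(j)=y'(j)<\delta_j$ for all other variables of the stage. Here $z^*_j=0$.

Thus $z^*$ minimizes every term on the right-hand side of (6), and it is optimal. Any optimal solution must agree with $z^*$ on the variables of the last two kinds and must keep the constraints of Lemma 3.2(b) tight. Read from left to right, these equations determine the variables of the first kind one after the other. ■

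**Proposition 4.2** *For all $K,m\ge1$ there is an instance of (1) with $2K(3m+4)+4$ vertices, unit edge lengths and $2K+1$ different cost coefficients, all in $[1,1+\varepsilon]$, whose cost curve has at least $(2m)^K$ linear pieces.*

**Proof.** Take the costs of Lemma 4.1 and put

$$
R_l:=m^{2(K-l)}\quad(0\le l\le K),\qquad\alpha_l:=2R_l,\qquad u:=\frac{9m-3}{2m},\qquad\Lambda:=uR_0 .
$$

Note that $3\le u<6$. With $\eta_l:=Y_l/R_l$, recursion (5) becomes $\eta_l=\Phi(m^2\eta_{l-1}-2)$. This map has the domain $[0,u]$, and it sends each of $2m$ subintervals with disjoint interiors affinely onto $[0,u]$. By induction there are $(2m)^K$ intervals of admissible values of $\lambda$, with disjoint interiors, each of which is mapped affinely onto $[0,u]$ by $\lambda\mapsto\eta_K$. In each of them mark the interior point with $\eta_K=1$.

Suppose that $\psi$ is affine between two marked points $\lambda'<\lambda''$. Then the convex combinations of $z^*(\lambda')$ and $z^*(\lambda'')$ are feasible and optimal for the intermediate values of $\lambda$. By Lemma 4.1 they coincide with $z^*(\lambda)$ whenever $\lambda$ is admissible. Since $(H-f_K)(t_{K+1})$ is affine in $(\lambda,z)$, we get $\eta_K=1$ for all admissible $\lambda\in[\lambda',\lambda'']$. But $\eta_K$ is strictly monotone near $\lambda'$, a contradiction.

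By Proposition 3.1, no linear piece of $Z$ contains two marked points. ■

Together with the upper bound of Section 2 this gives

**Theorem 4.3** *For $3\le k\le n/9$,*

$$
\Bigl(\frac n{9k}\Bigr)^{\lfloor(k-1)/2\rfloor}\le\beta(n,k)\le\Bigl(\frac{3n}k\Bigr)^{4k}.
$$

*Moreover, $\log\beta(n,k)=\Theta\bigl(k\log(2n/k)\bigr)$ uniformly for $n\ge18$ and $3\le k\le n$. The lower bounds hold for unit edge lengths and cost coefficients in $[1,1+\varepsilon]$.*

**Proof.** The upper bounds follow from Proposition 2.3. For $k\le n/9$ apply Proposition 4.2 with $K:=\lfloor(k-1)/2\rfloor$ and $m:=\lfloor n/(18K)\rfloor\ge1$. The cycle has at most $18Km\le n$ vertices, and $2m\ge m+1>n/(9k)$. This proves the first claim, and also the second one for $k\le n/18$.

For $k>n/18$ take $m:=1$ and $K:=\min\bigl(\lfloor(k-1)/2\rfloor,\lfloor(n-4)/14\rfloor\bigr)$. This yields $2^{\Omega(n)}$ pieces. ■

We can now see that Lemma 2.1 cannot be improved substantially.

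**Corollary 4.4** *If a separable program with $\nu$ variables and size $S$ has the cost curve of Proposition 4.2 as its optimal value, then*

$$
2\nu\log(S+1)\ge K\log(2m).
$$

*In particular, for $3\le k\le\sqrt n$, separable reformulations whose size is bounded by a fixed polynomial in $n$ need $\Omega(k)$ variables in the worst case. For unrestricted $k$, separable reformulations with a bounded number of variables need size $2^{\Omega(n)}$.*

**Proof.** By Lemma 2.2 the optimal value has at most $(S+1)^{2\nu}$ pieces. Choose $K$ and $m$ as in the proof of Theorem 4.3. ■

A second consequence uses Mulmuley's idea [12] of bounding parallel time by parametric complexity. Consider an algorithm which receives the real number $\lambda$ and works in rounds. In a round, each of $P$ processors performs one comparison or one of the operations $+,-,\times,/$ on $\lambda$, constants and results of earlier rounds. The choice of the operations and of the output may depend arbitrarily on the outcomes of earlier comparisons.

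**Corollary 4.5** *Take the instance of Proposition 4.2 with $m=1$ and $n=14K+4$. If such an algorithm computes $Z(\lambda)$ in $\tau$ rounds, then $\tau(\tau+2+\log P)\ge K$. Hence $\tau=\Omega(\sqrt n)$ even for $P=2^{\sqrt n}$.*

**Proof.** After $t$ rounds, the range of $\lambda$ splits into finitely many points and open intervals on which all comparisons have fixed outcomes. On such an interval every result is a quotient of polynomials of degree at most $2^t$. A comparison in round $t+1\le\tau$ can change its outcome at no more than $2^{\tau+1}$ points of the interval. So each round multiplies the number of intervals by at most $P2^{\tau+2}$. On a final interval $Z$ is both rational and piecewise linear, and hence affine. Thus $(P2^{\tau+2})^\tau\ge2^K$. ■

## 5 P-Completeness

From now on $m=1$, so $T=7$ and every stage takes an absolute value. Given $a_0\ge0$ and positive numbers $a_1,\dots,a_K$ with

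$$
a_l\ge a_{l+1}+\dots+a_K\qquad(1\le l<K),\tag{7}
$$

we consider the sequence

$$
x_0:=\lambda-a_0,\qquad x_l:=|x_{l-1}|-a_l\qquad(l=1,\dots,K).\tag{8}
$$

We shall choose the costs so that the intermediate terms of this sequence cancel in the optimal value. The identity behind this is related to the expansion of a parabola in iterated tent maps, see Yarotsky [16].

**Lemma 5.1** *For every $\Lambda>0$ there are a chain with $K$ stages, costs $\delta_j\ge0$ and an affine function $\ell$ such that*

$$
\psi(\lambda)=\ell(\lambda)+\tfrac12\bigl(x_0^2-x_K^2\bigr)\qquad\text{for all }\lambda\in[0,\Lambda].
$$

**Proof.** Put $\alpha_l:=6^{l-1}a_{l-1}$ and $R_l:=6^K(\Lambda+a_0+a_1)$. We have $|x_l|\le\max(|x_0|,a_1)$ for all $l$. Therefore (5) gives $X_l=6^{l-1}x_{l-1}/R_l\in[-1,1]$ and $Y_l=6^l|x_{l-1}|$, and every $\lambda\in[0,\Lambda]$ is admissible.

For an arbitrary feasible $z$ define

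$$
\tilde x_l:=\frac{(H-f_l)(t_{l+1})}{6^l}-a_l\quad(0\le l\le K),\qquad
\pi_l:=\frac{(H-f_l)(t_l+1)}{6^{l-1}}\ge0\quad(1\le l\le K),
$$

and

$$
\Psi:=\sum_{l=1}^Ka_l(\tilde x_l+3\pi_l).
$$

Up to an affine function of $\lambda$, the quantity $\Psi$ equals $\sum_j\delta_jz_j$, where

$$
\delta_j:=\sum_{l=1}^K\frac{a_l}{6^l}\Bigl((t_{l+1}-j)^++18\,(t_l+1-j)^+\Bigr)\ge0 .
$$

These are our costs. For the solution $z^*$ of Lemma 3.2 we have $\tilde x_l=x_l$ and $\pi_l=0$, so $\Psi=\sum_{l=1}^K a_lx_l$. We show that no feasible solution is better.

Let $G(t):=(H-f_l)(t_l+t)/6^{l-1}$ and $\zeta:=z_{t_l+3}/6^{l-1}\ge0$. Since $G(0)=\tilde x_{l-1}$ and $G(1)=\pi_l$, we have

$$
0\le G(4)=4\pi_l-3\tilde x_{l-1}+\zeta,\qquad6(\tilde x_l+a_l)=G(7)=7\pi_l-6\tilde x_{l-1}+4\zeta .
$$

Inserting the two lower bounds $0$ and $3\tilde x_{l-1}-4\pi_l$ for $\zeta$ gives $G(7)\ge6|\tilde x_{l-1}|-9\pi_l$. So the error $e_l:=\tilde x_l+a_l-|\tilde x_{l-1}|$ satisfies $e_l\ge-\frac32\pi_l$, which implies $e_l+3\pi_l\ge|e_l|$.

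Further, $\tilde x_0=x_0$ and $\tilde x_l-x_l=e_l+|\tilde x_{l-1}|-|x_{l-1}|$. By induction, $|\tilde x_l-x_l|\le\sum_{h\le l}|e_h|$, and hence

$$
\tilde x_l-x_l+3\pi_l\ge|e_l|-\sum_{h<l}|e_h| .
$$

Using (7) we obtain

$$
\Psi-\sum_{l=1}^Ka_lx_l\ge\sum_{l=1}^K|e_l|\Bigl(a_l-\sum_{h>l}a_h\Bigr)\ge0 .
$$

It remains to evaluate the minimum. By (8), $x_{l-1}^2=(x_l+a_l)^2$. Summation over $l$ yields

$$
\sum_{l=1}^Ka_lx_l=\frac12\Bigl(x_0^2-x_K^2-\sum_{l=1}^Ka_l^2\Bigr),
$$

and the lemma follows. ■

Now let $C$ be a Boolean circuit with input nodes $1,\dots,q$ and binary NAND gates $q+1,\dots,q+g$ in topological order. The last gate is the output. By appending two negations we may assume that both of its wires come from the same node. For $\chi\in\{0,\dots,2^q-1\}$ let $C(\chi)\in\{0,1\}$ be the output when input $j$ receives the binary digit of $\chi$ with place value $2^{q-j}$.

We store the gates as digits of one number. This idea goes back to Karloff and Ruzzo [10], who used it for the iterated mod and superincreasing knapsack problems. Here it has to be adapted to absolute values and to condition (7).

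**Lemma 5.2** *Let $K:=q+2g-2$. There are positive integers $a_0,\dots,a_K$ satisfying (7) such that for every $\chi$ the sequence (8) with $\lambda=2\cdot8^g\chi$ fulfills $x_K^2=1+8C(\chi)$.*

**Proof.** Put $\omega_j:=2^{q-j}8^g$ for an input $j$ and $\omega_j:=8^{q+g-j}$ for a gate $j$. Summing geometric series shows that for every node $j$

$$
\sum_{j<i\le q}\omega_i+5\sum_{i>\max(j,q)}\omega_i<\omega_j .\tag{9}
$$

Let $\varphi_j$ be the sum of $\omega_i$ over all wires from $j$ to a gate $i$, counted with multiplicity. We list $a_1,\dots,a_K$ by going through the nodes in order.

- An input $j$ contributes the term $\omega_j+\varphi_j$.
- A gate $j$ other than the output contributes the term $2\omega_j+\varphi_j$, followed by $\omega_j$.

Every gate has two incoming wires. So the terms contributed by the nodes after $j$ add up to at most the left-hand side of (9). This proves (7). Finally, let $a_0:=(2^q-1)8^g-\sum_{j>q}\omega_j>0$.

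Let $\sigma_j$ be $+1$ if node $j$ is true and $-1$ otherwise. Then

$$
x_0=\sum_{j\le q}\sigma_j\omega_j+\sum_{j>q}\omega_j .
$$

Define $y_0:=x_0$ and $y_l:=y_{l-1}-\operatorname{sgn}(y_{l-1})\,a_l$. As long as no $y_l$ vanishes, we have $|y_l|=|x_l|$. We claim that just before the terms of node $j$ are used, the current value of $y$ is $\sum_{i\ge j}\kappa_i\omega_i$, where

$$
\kappa_i=\sigma_i\ \text{ for an input }i,\qquad\kappa_i=1-\sum_{\text{wires }h\to i,\ h<j}\sigma_h\ \text{ for a gate }i .
$$

This is true for $j=1$. Assume that it holds for $j$. If $j$ is a gate, then $\kappa_j$ is $3$, $1$ or $-1$, according as none, one or both of its wires are true. So for inputs and gates alike, $\kappa_j$ is a nonzero integer of sign $\sigma_j$. All gates have $|\kappa_i|\le3$. By (9), $y$ is nonzero and has the sign $\sigma_j$.

If $j$ is not the output, its first term therefore subtracts $\sigma_j\varphi_j$, which updates the later coefficients as required. For an input it also cancels $\kappa_j$. For a gate it turns $\kappa_j$ into $\kappa_j-2\sigma_j=\pm1$. By (9) this is the sign of the new $y$, so the second term cancels it. This proves the claim.

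At the output gate we are left with $y_K=1-2\sigma_h$, where $h$ is its only predecessor. This is $3$ if $C(\chi)=1$ and $-1$ otherwise. ■

The two lemmas show that a cost curve can store the complete truth table of a circuit.

**Theorem 5.3** *From a circuit $C$ with $q$ inputs and $g$ NAND gates one can compute in logarithmic space a quadratic polynomial $Q$, a number $\gamma>0$ and an instance of (1) with $O(q+g)$ vertices, unit edge lengths and cost coefficients in $[1,1+\varepsilon]$ such that*

$$
Z(\chi)=Q(\chi)-\gamma\,C(\chi)\qquad\text{for }\chi=0,1,\dots,2^q-1 .
$$

**Proof.** Apply Lemma 5.1 to the numbers of Lemma 5.2 with $\Lambda:=2^{q+1}8^g$. Then apply Proposition 3.1 with $\theta:=\varepsilon/\sum_j\delta_j$. The cycle has $14K+4$ vertices, and for $\lambda=2\cdot8^g\chi$ its optimal value is

$$
M-\lambda+\theta\Bigl(\ell(\lambda)+\tfrac12(\lambda-a_0)^2-\tfrac12\Bigr)-4\theta\,C(\chi).
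$$

Dividing all weights and bounds by $2\cdot8^g$ divides $\lambda$ and the optimal value by the same factor. This gives the stated form.

The numerators and denominators of all data arise from the circuit by a bounded number of nested iterated sums and products of integers of polynomial length. Such sums and products can be computed in logarithmic space, see Hesse, Allender and Barrington [9]. ■

The circuit value problem for NAND gates is P-complete [8], and $C(\chi)=1$ holds exactly if $Z(\chi)\le Q(\chi)-\gamma$. As linear programming belongs to P by Khachiyan [11], we arrive at

**Theorem 5.4** *The decision version of the inverse 1-median problem on a cycle is P-complete under logarithmic space reductions, even for unit edge lengths and cost coefficients in $[1,1+\varepsilon]$.*

Summing the identity of Theorem 5.3 over $\chi$ counts the satisfying assignments of $C$, since the sum of the values $Q(\chi)$ has a closed form. Thus hardness with a single random variable, known from [1] for general linear programs, occurs already on the cycle.

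**Corollary 5.5** *Suppose that the weight of $v_0$ is uniformly distributed on $\{0,\dots,2^q-1\}$, where $q$ is part of the input, and that all other data are deterministic. Then computing the expected minimum cost is #P-hard, even for unit edge lengths and cost coefficients in $[1,1+\varepsilon]$.*

## 6 An Example

We carry out the construction of Proposition 4.2 for $K=2$ and $m=1$. Here $N=16$, $\Lambda=3$, $D=15$, $f_1(t)=15t-13$ and $f_2(t)=30t-131$. Program (3) becomes

$$
\begin{aligned}
\text{minimize}\quad&2744z_1+196z_4+14z_8+z_{11}\\
\text{s. t.}\quad&2\lambda+z_1\ge17,\\
&5\lambda+4z_1+z_4\ge62,\\
&9\lambda+8z_1+5z_4+z_8\ge139,\\
&12\lambda+11z_1+8z_4+4z_8+z_{11}\ge229,\\
&0\le z_1,z_8\le30,\qquad0\le z_4,z_{11}\le3 .
\end{aligned}
$$

The cycle has 32 vertices, and $M=69$. Apart from $w_0=\lambda$, its nonzero weights are as follows.

| $j$ | 2 | 5 | 9 | 12 | 17, 19 | 20, 22 | 24, 26 | 27, 29 | 31 |
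|---|---|---|---|---|---|---|---|---|---|
| $w_j$ | 34 | 124 | 278 | 458 | 17 | 62 | 139 | 229 | 69 |

Only the weights of $v_1,v_4,v_8,v_{11}$ and $v_{15}$ may be increased. We have $\eta_1=6|\lambda-2|$ and $\eta_2=6|\eta_1-2|$, so the admissible values form the interval $[3/2,5/2]$. Table 1 lists the optimal increases. Between consecutive rows they vary linearly.

| $\lambda$ | $z_1$ | $z_4$ | $z_8$ | $z_{11}$ | $z_{15}$ |
|---|---|---|---|---|---|
| 3/2 | 14 | 0 | 27/2 | 3 | 37 |
| 5/3 | 41/3 | 0 | 44/3 | 0 | 39 |
| 2 | 13 | 0 | 17 | 0 | 37 |
| 7/3 | 37/3 | 1 | 43/3 | 0 | 39 |
| 5/2 | 12 | 3/2 | 13 | 3 | 37 |

Table 1: Optimal solutions of the example

On the four intervals $\psi$ has the slopes $-5408$, $-5390$, $-5012$ and $-4994$. While the weight of $v_0$ grows, the optimal weight of $v_{15}$ moves back and forth between 37 and 39.

## 7 Conclusions

The reduction of the inverse 1-median problem on a cycle to two variables depends on uniform costs. With $k$ different cost coefficients it extends to $2k$ variables. For $k\le\sqrt n$ this number is optimal up to a constant factor among separable programs of polynomial size which represent the whole cost curve. Without a bound on $k$, an arbitrarily small spread of the costs allows exponentially many linear pieces and makes the problem P-complete.

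Our bounds concern reformulations, parametric computation and parallel computation. They do not exclude a fast sequential algorithm for a single instance. Moreover, the reduction in Section 5 uses numbers with $\Theta(n)$ bits, and we do not know whether the problem stays P-complete for polynomially bounded integer data. It also remains to determine the exact exponent of $\beta(n,k)$ for fixed $k$, which lies between $\lfloor(k-1)/2\rfloor$ and $4k$.

## References

[1] Buchheim, C., On the complexity of two-stage stochastic linear optimization with small second stage. arXiv:2605.25028, 2026.

[2] Burkard, R.E., C. Pleschiutschnig and J. Zhang, Inverse median problems. *Discrete Optimization* **1**, 2004, 23–39.

[3] Burkard, R.E., C. Pleschiutschnig and J. Zhang, The inverse 1-median problem on a cycle. *Discrete Optimization* **5**, 2008, 242–253.

[4] Disser, Y. and M. Skutella, The simplex algorithm is NP-mighty. arXiv:1311.5935, 2013.

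[5] Dobkin, D., R.J. Lipton and S. Reiss, Linear programming is log-space hard for P. *Information Processing Letters* **8**, 1979, 96–97.

[6] Galavii, M., The inverse 1-median problem on a tree and on a path. *Electronic Notes in Discrete Mathematics* **36**, 2010, 1241–1248.

[7] Gärtner, B., C. Helbling, Y. Ota and T. Takahashi, Large shadows from sparse inequalities. arXiv:1308.2495, 2013.

[8] Greenlaw, R., H.J. Hoover and W.L. Ruzzo, *Limits to Parallel Computation: P-Completeness Theory*. Oxford University Press, 1995.

[9] Hesse, W., E. Allender and D.A.M. Barrington, Uniform constant-depth threshold circuits for division and iterated multiplication. *J. Computer and System Sciences* **65**, 2002, 695–716.

[10] Karloff, H.J. and W.L. Ruzzo, The iterated mod problem. *Information and Computation* **80**, 1989, 193–204.

[11] Khachiyan, L.G., A polynomial algorithm in linear programming. *Soviet Mathematics Doklady* **20**, 1979, 191–194.

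[12] Mulmuley, K., Lower bounds in a parallel model without bit operations. *SIAM J. Comput.* **28**, 1999, 1460–1509.

[13] Murty, K.G., Computational complexity of parametric linear programming. *Mathematical Programming* **19**, 1980, 213–219.

[14] Nguyen, K.T., Inverse 1-median problem on block graphs with variable vertex weights. *J. Optimization Theory and Applications* **168**, 2016, 944–957.

[15] Sugishita, N. and M. Carvalho, Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126, 2025.

[16] Yarotsky, D., Error bounds for approximations with deep ReLU networks. *Neural Networks* **94**, 2017, 103–114.
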